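# Learning Halfspaces under Data Poisoning beyond the Kearns–Li Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free defenses against data poisoning, including the regularized robustly reliable learners of Blum and Saless (2024), often rest on finding a simple classifier that fits all but the poisoned examples. For halfspaces in $d$ dimensions, the standard way to approximate this task goes back to Kearns and Li (1993): guess a clean subsample and solve a linear program. That method reaches error $\alpha$ times the poisoning rate in time $\exp(O(d/\alpha))$.

We give an improper learner that reaches the same error in time
$$\exp\Big(\tilde O\big(\sqrt{d/\alpha}+d/\alpha^2\big)\Big).$$
For $d^{1/3}\le\alpha\le d$, the exponent is the square root of the classical one, up to logarithmic factors. The data distribution is arbitrary, no margin is assumed, and the adversary sees the whole sample. The result extends to polynomial threshold functions of unknown degree.

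## 1 Introduction

A learner trained on data from untrusted sources must cope with poisoned examples. Balcan et al. (2022) determined which of its predictions can then be certified as correct. Blum and Saless (2024) extended this theory to flexible hypothesis classes equipped with a complexity measure. What remains is largely computational. When complexity is polynomial degree, for example, their learner calls an oracle for the simplest classifier making at most $b$ mistakes. That problem is NP-hard already at degree one.

The underlying question is much older: how quickly can an arbitrary halfspace be learned from poisoned data? Suppose an $\eta$ fraction of the sample is poisoned and we want error $\varepsilon=\alpha\eta$. Kearns and Li (1993) proposed drawing a small subsample and hoping that it is clean. Combined with smooth boosting (Servedio, 2003), this takes time $\exp(O(d/\alpha))$, up to polynomial factors.

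That method uses nothing about halfspaces beyond their dimension and a noise-free learner. It works equally well for parities. We show that the geometry of real space gives a polynomially smaller exponent.

### 1.1 Main contributions

1. **A faster learner.** Theorem 3.1 learns any halfspace under any distribution in time $\exp(\tilde O(\sqrt{d/\alpha}+d/\alpha^2))$. The $\tilde O$ hides factors polylogarithmic in the dimension and the input bit length.

2. **Flexible classes.** Corollary 3.3 gives the same guarantee for polynomial threshold functions, with no oracle and no knowledge of the degree.

3. **A structural explanation.** Either a cheap reweighting lowers the poisoning rate quickly, or the poison has substantial influence in only a few directions (Theorems 4.1 and 4.2). In the second case, the cost of neutralizing it is nearly linear in the number of those directions (Theorem 4.3).

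| Error | Kearns–Li time | This paper |
|---|---|---|
| $d^{2/3}\eta$ | $\exp(O(d^{1/3}))$ | $\exp(\tilde O(d^{1/6}))$ |
| $d^{1/2}\eta$ | $\exp(O(d^{1/2}))$ | $\exp(\tilde O(d^{1/4}))$ |
| $d^{1/3}\eta$ | $\exp(O(d^{2/3}))$ | $\exp(\tilde O(d^{1/3}))$ |
| $d^{c}\eta$, $0<c\le 1/3$ | $\exp(O(d^{1-c}))$ | $\exp(\tilde O(d^{1-2c}))$ |

The main difficulty is the absence of a margin. The target linear function may be exponentially larger on poisoned points than on clean ones, at many different scales. Removing the poison at one scale then exposes the next. Paying for a guess at every scale would lose the improvement. We use a determinant potential to show that most scales need almost no guessing.

### 1.2 Context and Related Work

**Learning from malicious noise.** The model originates with Valiant (1985) and Kearns and Li (1993). We allow the stronger adversary of Bshouty et al. (2002). Better algorithms exist for log-concave data (Awasthi et al., 2017) and under a margin assumption (Birnbaum and Shalev-Shwartz, 2012). Without such assumptions, Daniely (2016) gives evidence that polynomial time cannot achieve ratio $2^{\log^{1-\nu}d}$, and notes that the best known ratio is nearly linear.

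A recent preprint (arXiv:2612.42369) gives subexponential-time agnostic learners with error $\mathrm{opt}+\varepsilon$. That is the opposite end of the trade-off, where our bound gives nothing. For $\alpha=d^{\Omega(1)}$, we know of no earlier polynomial improvement to the exponent $d/\alpha$ for general halfspaces.

**Instance-targeted attacks.** Balcan et al. (2022) and Blum and Saless (2024) certify individual predictions. Against an attacker who knows the test point, the best distribution-free error of a deterministic learner is of order $\min(1,d\eta)$ (Hanneke et al., 2022). We are interested in rates far above $1/d$, so our guarantee concerns overall error.

**Techniques.** We use the transform of Forster (2002). It has been applied to subspace recovery (Hardt and Moitra, 2013), Massart noise (Diakonikolas et al., 2021), and noise-free learning of functions of halfspaces (Alman et al., 2026). Reweighting by squared linear forms appears in Barak et al. (2017). The square root parallels set disjointness under product distributions (Babai et al., 1986) and a conjecture of Lovett (2016) on sparse low-rank matrices. Our cleaning step builds on iterative trimming for regression (Bhatia et al., 2015), spectral constraints from robust estimation (Diakonikolas et al., 2016), the outlier removal argument of Dunagan and Vempala (2004), and Maurey's sampling argument.

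## 2 Formal Setup

Instances are vectors in $\mathbb Z^d$ with entries at most $2^B$ in absolute value. We write $\mathrm{poly}$ for a polynomial in $d$ and $B$, and $\tilde O$ hides powers of $\log(dB)$. The Euclidean norm is $|\cdot|$. By padding, we may assume that $d$ exceeds a large constant.

The target $f^*$ is a halfspace with arbitrary real coefficients. Append a constant coordinate to the instances. Since the domain is finite, Cramer's rule gives a vector $w$ with
$$f^*(x)\langle w,x\rangle\ge1\ \text{ for every instance }x,\qquad |w|\le2^{\mathrm{poly}}.$$

**Definition 2.1 (Poisoned sample).** Draw $m$ independent instances from a distribution $\mathcal D$ and label them by $f^*$. An adversary who sees this sample adds at most $\eta m$ arbitrary labeled instances and deletes at most as many as it adds. The result is an *$\eta$-poisoned sample*.

**Positions.** Fix $\kappa_0=2^{-\mathrm{poly}}\le1/2$ with $\kappa_0|w|\le1/2$. The *copies* of an example $(x,y)$ are the $d$ vectors obtained by adding $\kappa_0$ to one coordinate of $x$, each labeled $y$. Every copy $\tilde x$ of a correctly labeled example satisfies $y\langle w,\tilde x\rangle\ge1/2$.

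**Definition 2.2 (Position).** Let $\pi$ be a finitely supported distribution on examples. A *position* consists of an invertible matrix $T$ and a distribution $\mu$ on their copies such that the unit vectors $u=T\tilde x/|T\tilde x|$ satisfy $d\,\mathbb E_\mu[uu^\top]=I$.

The position is *$s$-explicit* if $\|T\|,\|T^{-1}\|\le2^{\mathrm{poly}}$ and the $i$th copy of $(x,y)$ has mass $\pi(x,y)\rho_i(x)$. Here $\rho\ge0$ is an efficiently computable function with a description of length $\mathrm{poly}$, and $\sum_i\rho_i\le e^s$ everywhere.

In a position, we call the copies *points* and denote them by $u$. We identify a vector $g$ with the function $g(u)=\langle g,u\rangle$, so $\mathbb E g^2=|g|^2/d$. We write $\mathbb E[\,\cdot\,;X]$ for $\mathbb E[\,\cdot\,\mathbf 1_X]$. The set of copies of mislabeled examples is $N$, and all other points are *clean*.

**Definition 2.3 (Share).** For a set of points $X$ and a subspace $U$ with orthogonal projection $P_U$, let
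$$A_X=d\,\mathbb E[uu^\top;X],\qquad \mathrm{sh}_U(X)=\|P_UA_XP_U\|=\max_{0\ne g\in U}\frac{\mathbb E[g^2;X]}{\mathbb E g^2}.$$

Thus $0\preceq A_X\preceq I$ and $\operatorname{tr}A_X=d\mu(X)$. Shares are subadditive in $X$. Since $A_X$ is positive semidefinite, also $\mathrm{sh}_{U\oplus U'}\le \mathrm{sh}_U+\mathrm{sh}_{U'}$ for orthogonal subspaces $U,U'$.

**Definition 2.4 (Cost).** The analysis, which knows $w$ and $N$, declares some outcomes of each random choice of an algorithm *acceptable*. The *cost* of the choice is $\ln(1/q)$, where $q$ is the conditional probability of an acceptable outcome. An algorithm achieves a goal *at cost $c$* if every acceptable run achieves it and has total cost at most $c$.

By induction over the choices, such an algorithm succeeds with probability at least $e^{-c}$. We will often use the following change of measure.

> **Sampling rule.** Suppose $t$ independent draws from a distribution $Q'$ are acceptable with probability at least $1/2$, and $Q'\le HQ$ pointwise. Then making the draws from $Q$ costs at most $t\ln H+\ln2$.

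**Remark 1.** We describe linear algebra and semidefinite programming as exact polynomial-time operations. There are polynomially many such operations, all matrices that we invert have condition number $2^{\mathrm{poly}}$, and all thresholds tolerate slack. Working to $\mathrm{poly}$ bits therefore suffices. In particular, the numbers stored in a hypothesis have length independent of the sample size.

## 3 General Results

**Theorem 3.1.** *There is an absolute constant $\alpha_0$ with the following property. Let $\varepsilon,\delta\in(0,1)$, $\alpha_0\le\alpha\le d$ and $\eta\le\varepsilon/\alpha$. There is a randomized learner with sample size and running time*
$$\exp\Big(\tilde O\big(\sqrt{d/\alpha}+d/\alpha^2\big)\Big)\cdot\big(\log(2/\delta)/\varepsilon\big)^{O(1)}$$
*that, for every halfspace $f^*$ and distribution $\mathcal D$, given an $\eta$-poisoned sample, outputs with probability at least $1-\delta$ a classifier of error at most $\varepsilon$ under $\mathcal D$. The classifier can be evaluated within the same time bound.*

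The theorem follows from a weak learner. For a noise bound $p\in[1/d,10^{-6}]$, write
$$K=2pd,\qquad F=1+\sqrt K+K^2/d .$$

**Theorem 3.2.** *Let $\pi$ be an explicitly given distribution on examples, in which $f^*$ disagrees with mass at most $p$. There is a polynomial-time algorithm that, at cost $\tilde O(F)$, outputs a function $h$ with values in $[-1,1]$ and*
$$\mathbb E_\pi[y\,h(x)]\ge\exp(-\tilde O(\sqrt K)).$$
*The description length and evaluation time of $h$ are $\mathrm{poly}$.*

*Proof of Theorem 3.1.* Take $p=4/\alpha$, and let $a$ be the correlation guaranteed by Theorem 3.2. Correlation can be checked directly, so repetition makes the weak learner succeed with high probability.

We apply smooth boosting to the poisoned sample. Start with $H=0$, and give example $i$ the weight $c(y_iH(x_i))$, where $c(z)=\min(1,\max(0,1-z))$. While the average weight is at least $\varepsilon/4$, the normalized weights put mass at most $4\eta/\varepsilon\le p$ on mislabeled examples. Obtain $h$ from Theorem 3.2 and add $(a\varepsilon/4)h$ to $H$.

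Consider the sample average of $\int_{y_iH(x_i)}^\infty c(z)\,dz$. It is nonnegative and starts at $1/2$. Since $c$ is $1$-Lipschitz, it falls by at least $(a\varepsilon/4)^2/2$ per round. So there are at most $16/(a\varepsilon)^2$ rounds.

At termination, $\operatorname{sign}H$ errs on at most an $\varepsilon/4$ fraction of the poisoned sample. It therefore errs on at most an $\varepsilon/2+\eta\le3\varepsilon/4$ fraction of the original sample. Its description has length $\mathrm{poly}/(a\varepsilon)^2$. Hoeffding's inequality and a union bound over descriptions give true error at most $\varepsilon$ at the stated sample size. ∎

**Corollary 3.3 (Degree of Polynomial).** *If the target is the sign of a degree-$k$ polynomial in $n$ variables, Theorem 3.1 holds with $d=\binom{n+k}{k}$. Given a sample of the required size, the learner need not know $k$.*

*Proof.* The target is a halfspace in the monomials of degree at most $k$, which have bit length at most $kB$. Try the degrees $1,2,\dots$ in order, each within its own time bound, padding the dimension to $\lceil\alpha\rceil$ if necessary. Stop when boosting terminates. With high probability this happens by degree $k$, and the union bound above also covers the shorter descriptions from smaller degrees. ∎

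## 4 Weak Learning from Poisoned Data

The weak learner has four stages, all of which choose their outputs without looking at labels.

> **Algorithm 1.**
> 1. Reweight the data until the poison is balanced.
> 2. Find a subspace $V_0$ of small codimension on which the poison has small share.
> 3. Discard outliers in the remaining directions, and approximate the target on the points that are kept.
> 4. Output a random low-degree monomial, restricted to a thin slab of the kept region.

### 4.1 Balancing the Poison

**Theorem 4.1.** *At cost $\tilde O(\sqrt K)$, one can compute an $\tilde O(\sqrt K)$-explicit position in which $d\mu(N)\le K$ and*
$$\operatorname{tr}(A_NA_X)\le 1+\sqrt K+K\mu(X)\quad\text{for every set }X.\tag{1}$$
*In particular, $\operatorname{tr}A_N^2\le F$.*

*Proof sketch.* Reweighting by $d\langle u,v\rangle^2$ changes the poisoned mass to $v^\top A_Nv$. As long as a random data point $v$ has a fair chance of lowering that mass by $\sqrt K/d$, we reweight and compute a new position. This can happen only $O(\sqrt K)$ times, and (1) holds when it stops. Appendix A.1 has the details.

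### 4.2 Locating the Vulnerable Directions

Since $\operatorname{tr}A_N^2\le F$, the matrix $A_N$ has only $O(F)$ eigenvalues above any fixed constant. However, estimating their eigenvectors directly from guessed points of $N$ would take about $K$ guesses.

**Theorem 4.2.** *Given a position as in Theorem 4.1, one can compute at cost $\tilde O(F)$ a subspace $V_0$ of codimension $\tilde O(F)$ with $\mathrm{sh}_{V_0}(N)\le10^{-6}$.*

*Proof sketch.* We keep a subspace $U$ that approximately contains the vulnerable directions. A few guessed points, projected onto $U$, define a small set $X$ that contains the influential poison. The large eigenvectors of $A_X$ span the next $U$, and by (1) the trace of $A_N$ on $U$ roughly halves. Once that trace is $\tilde O(F)$, direct sampling is affordable. See Appendix A.2.

### 4.3 Cleaning across All Scales

Fix $\beta=10^{-4}$. The next theorem approximates an unknown linear function $f$ to the size it has outside an unknown set $D$, however large it is on $D$.

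**Theorem 4.3.** *Fix a position and a subspace $V_0$ of codimension $\ell$. Let $1/\mathrm{poly}\le\xi\le\beta/(4d)$, $2^{-\mathrm{poly}}\le\kappa\le1/2$ and $\sigma\in(0,1]$. Suppose a set $D$ and a unit vector $f$ satisfy*
$$\mathrm{sh}_{V_0}(D)\le\beta/4,\qquad \mathbb E[f^2;D^c]+\kappa^2\le\sigma^2 .$$
*Without knowing $D$ or $f$, one can compute at cost $\tilde O(\ell+1)$ a vector $g$ and a set $S$, cut out by $\mathrm{poly}$ slabs and ellipsoids, such that:*

*(a) $\mu(D^c\setminus S)\le\xi$;*

*(b) $|g(u)|\le\mathrm{poly}\cdot\sigma$ on $S$;*

*(c) $f=g+e_0+e_1$, where $|e_0|\le200\sigma\sqrt d$ and $\mathbb E[e_1^2;S]\le\xi^2\sigma^2$.*

*Proof sketch.* Trimmed regression under a spectral constraint contracts the error along $V_0$. The other directions need a number of guesses proportional to the leverage of the outliers at the current scale. Those outliers are deleted shortly afterward, which lowers a log-determinant by at least their leverage. Adding the $\ell$ directions one at a time raises this log-determinant by only $\tilde O(\ell)$ in total. See Appendix A.3.

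### 4.4 Extracting a Weak Hypothesis

*Proof sketch of Theorem 3.2.* Scan the scales of the target linear function from the top, and stop at the first scale $\tau$ where clean points outweigh the poison. The points above $\tau$ have covariance dominated by that of $N$ on $V_0$, so Theorem 4.3 applies with $\sigma=O(\tau\sqrt p)$. The unknown part $e_0$ then varies by only $O(\sqrt K)$ in units of $\tau$. A Taylor polynomial of degree $\tilde O(\sqrt K)$ captures the signal, and one of its monomials correlates with the labels. See Appendix A.4.

## 5 Discussion and Conclusion

Halfspaces can be learned from poisoned data substantially faster than by guessing a clean subsample. With time $t$ between quasi-polynomial and $\exp(d^{1/3})$, the tolerable poisoning rate rises from about $\varepsilon\log t/d$ to $\varepsilon\log^2t/d$, up to factors polylogarithmic in $dB$.

The result has limits. The logarithmic factors prevent an improvement in strictly polynomial time. The term $d/\alpha^2$ prevents one for constant $\alpha$; it arises only in Theorem 4.2. The learner is improper and does not certify individual predictions. Whether a polynomial-time learner can achieve $\alpha=d^{1-c}$ for some $c>0$ remains open.

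## A Full Proofs

### A.1 Proof of Theorem 4.1

We first give a version of Forster's transform, using the iteration of Tyler (1987).

**Lemma A.1.** *For every $\pi$, one can compute in polynomial time a $1$-explicit position with $\rho_i(x)\le(1+\frac1{2d})/d$ for all $i$ and $x$.*

*Proof.* Let $\tilde x$ be a uniformly random copy of an example drawn from $\pi$, and put
$$\Phi(T)=\mathbb E\ln|T\tilde x|^2-\tfrac2d\ln|\det T|.$$
The $d$ copies of $x$ have determinant $\kappa_0^{d-1}(\kappa_0+\sum_ix_i)$, which has absolute value at least $\kappa_0^d$. Hadamard's inequality gives $\Phi\ge2\ln\kappa_0$. Also $\Phi(I)\le\mathrm{poly}$.

Start from $T=I$. Let $\Sigma=d\,\mathbb E[uu^\top]$ for $u=T\tilde x/|T\tilde x|$, and replace $T$ by $\Sigma^{-1/2}T$. Since $\mathbb E[u^\top\Sigma^{-1}u]=1$, Jensen's inequality shows that $\Phi$ falls by at least $-\frac1d\ln\det\Sigma$. As $\operatorname{tr}\Sigma=d$, this is $\Omega(d^{-3})$ unless $\|\Sigma-I\|\le1/(4d)$. That condition is therefore reached within $\mathrm{poly}$ iterations. Each $\Sigma$ has norm at most $d$, and their determinants have product at least $2^{-\mathrm{poly}}$. This bounds $T$ and $T^{-1}$.

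Finally, replace $T$ by $\Sigma^{-1/2}T$ once more, and multiply the mass of each copy by $u^\top\Sigma^{-1}u\le1+1/(2d)$. The result is a probability distribution that satisfies Definition 2.2 exactly. ∎

*Proof of Theorem 4.1.* Apply Lemma A.1. Initially $k:=d\mu(N)\le K$. Define
$$\Gamma=\{v:\ v^\top A_Nv\le(k-\sqrt K)/d\}.$$
The algorithm flips a coin to decide whether to stop. Stopping is acceptable exactly when $\mu(\Gamma)<1/d$, and continuing is acceptable otherwise.

If it continues, it draws $v\sim\mu$, which is acceptable if $v\in\Gamma$. It gives each example the new mass $\sum\mu(u)\,d\langle u,v\rangle^2$, summed over the example's copies. These masses sum to one, and the mislabeled examples receive $v^\top A_Nv$. It then applies Lemma A.1 again.

An acceptable round lowers $k$ by at least $\sqrt K-1/2\ge\sqrt K/2$, so there are at most $2\sqrt K$ rounds. Each costs at most $\ln(2d)$ and multiplies the bound on $\sum_i\rho_i$ by at most $2d$.

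At the end, $\operatorname{tr}(A_NA_X)\le k$, which proves (1) if $k\le\sqrt K$. Otherwise,
$$\operatorname{tr}(A_NA_X)=k-d\,\mathbb E[u^\top A_Nu;X^c]\le k-(k-\sqrt K)\big(1-\mu(X)-\tfrac1d\big)\le\sqrt K+K\mu(X)+1.\qquad∎$$

### A.2 Proof of Theorem 4.2

Let $\theta=c/\log^2d$ for a small absolute constant $c$, and let $t=\lceil512F/\theta^3\rceil$. For a subspace $U$, write $M(U)=\operatorname{tr}(A_NP_U)$.

**Lemma A.2.** *Given $U$, one can compute at cost $\tilde O(F)$ a set $X$ with*
$$\mathrm{sh}_U(N\setminus X)=O(\theta\log d),\qquad d\mu(X)\le\frac{64K}{\theta^2}\Big(1+\frac{4M(U)}t\Big).$$

*Proof.* The analysis maintains a set $Y\subseteq N$ of unprocessed points, initially $N$. Let $k=d\mu(Y)$. Rounds continue while $k\ge\theta$, and the algorithm guesses when to stop.

*An ideal test.* Choose $s:Y\to[-1,1]$ to maximize
$$|r|^2-\theta d\,\mathbb E[s^2;Y],\qquad\text{where } r=d\,\mathbb E[s(u)P_Uu;Y].$$
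Let $Y_0=\{|s|<1\}$. First-order optimality gives $|r(u)|\ge\theta$ on $Y\setminus Y_0$. Second-order optimality gives
$$\big|d\,\mathbb E[\zeta P_Uu]\big|^2\le\theta d\,\mathbb E\zeta^2\quad\text{for every $\zeta$ supported on }Y_0.$$
Passing to the adjoint of the map $\zeta\mapsto d\,\mathbb E[\zeta P_Uu]$, this says $\mathrm{sh}_U(Y_0)\le\theta$. In the same way, $A_Y\preceq I$ gives $|r|^2\le k$.

*Sampling the test.* Draw $u_1,\dots,u_t$ from $\mu$ conditioned on $Y$, with random signs $s_i$ of mean $s(u_i)$. Then $\hat r=\frac kt\sum_is_iP_Uu_i$ has mean $r$, and
$$\mathbb E|\hat r-r|^2\le\frac{kM(U)}t,\qquad \mathbb E\big[(\hat r-r)^\top A_Y(\hat r-r)\big]\le\frac kt\|P_UA_YP_U\|_{\rm Fr}^2\le\frac{kF}t .$$
The last step uses $0\preceq A_Y\preceq A_N$. Call the draws acceptable if both quantities are at most four times these bounds, which has probability at least $1/2$. The algorithm draws from $\mu$ with uniform signs. By the sampling rule with $H=2d/\theta$, this costs $\tilde O(F)$.

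The algorithm also guesses a power of two $k'\in[k,2k)$. It can then compute $(k'/k)\hat r$, and it adds to $X$ all points with $|(k'/k)\hat r(u)|\ge\theta/2$. By Chebyshev's inequality, this raises $d\mu(X)$ by at most
$$\frac{16|\hat r|^2}{\theta^2}\le\frac{32k}{\theta^2}\Big(1+\frac{4M(U)}t\Big).$$

*Progress.* The next unprocessed set is $Y'=Y\setminus(Y_0\cup X)$. On it, $|(\hat r-r)(u)|\ge\theta/2$. Hence $d\mu(Y')\le16kF/(t\theta^2)\le k/2$. So there are $O(\log d)$ rounds, and their values of $k$ sum to at most $2K$. The set $N\setminus X$ is covered by the sets $Y_0$ and the last $Y$, each of which has share at most $\theta$ on $U$. ∎

*Proof of Theorem 4.2.* Start with $U=\mathbb R^d$. Obtain $X$ from Lemma A.2, and let $U'$ be spanned by the eigenvectors of $A_X$ with eigenvalue above $\theta$. Since $\theta P_{U'}\preceq A_X$, inequality (1) gives
$$M(U')\le\frac{1+\sqrt K+K\mu(X)}\theta\le\frac{64F}{\theta^3}+\frac{M(U)}2 .$$
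The two subadditivity properties of shares give
$$\mathrm{sh}_{U'^\perp}(N)\le \mathrm{sh}_{U'^\perp}(X)+\mathrm{sh}_U(N\setminus X)+\mathrm{sh}_{U^\perp}(N)\le\mathrm{sh}_{U^\perp}(N)+O(\theta\log d).$$
Replace $U$ by $U'$ and repeat $\lceil\log_2d\rceil$ times. Then
$$M:=M(U)\le\bar M:=128F/\theta^3+1,\qquad \mathrm{sh}_{U^\perp}(N)=O(\theta\log^2d).$$

Now draw $t'=\lceil8(1+\bar M/\theta)\ln(2d)\rceil$ points from $\mu$, and let $V_0$ be the orthogonal complement of their projections onto $U$. The draws are acceptable if $\mathrm{sh}_{U\cap V_0}(N)\le\theta$. This is automatic if $M\le\theta$.

Otherwise, consider draws from the distribution $d|P_Uu|^2\mathbf 1_N\,\mu/M$, which has density at most $d/\theta$ relative to $\mu$. Put $v=P_Uu/|P_Uu|$ and $Q=P_UA_NP_U+\theta I$. The matrix $Q^{-1/2}(Mvv^\top+\theta I)Q^{-1/2}$ is positive semidefinite, has mean $I$, and has norm at most $R=1+M/\theta$.

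The matrix Chernoff bound (Tropp, 2012) says that the average of $t'$ independent such matrices is $\succeq I/2$ except with probability $de^{-t'/(8R)}\le1/2$. When this holds, every $g\in U\cap V_0$ satisfies $\theta|g|^2\ge\frac12g^\top Qg$, that is, $g^\top A_Ng\le\theta|g|^2$. By the sampling rule, this step costs $\tilde O(F)$.

Since $V_0=U^\perp\oplus(U\cap V_0)$, we obtain $\mathrm{sh}_{V_0}(N)=O(\theta\log^2d)\le10^{-6}$. The codimension of $V_0$ is at most $t'=\tilde O(F)$. ∎

### A.3 Proof of Theorem 4.3

#### A.3.1 A protected set

For a set of points $S$, let $\nu_S$ be $\mu$ restricted to $S$, together with an auxiliary atom of mass $\kappa^2$ at each standard basis vector. Write $\|\cdot\|_S$ for the norm of $L^2(\nu_S)$. For linear $g$,
$$\|g\|_S^2=\mathbb E[g^2;S]+\kappa^2|g|^2,\qquad\text{so}\qquad \kappa|g|\le\|g\|_S\le|g|.$$
The *leverage* of $u$ in $S$ is $\max_{g\ne0}g(u)^2/\|g\|_S^2$. It can only grow as $S$ shrinks.

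Let $\Lambda=2d\ln(1/\kappa)/\xi=\mathrm{poly}$. Starting from $D^c$, repeatedly delete a point of leverage above $\Lambda$, and call the final set $C$. Deleting $u$ multiplies the determinant of the quadratic form by at most $e^{-\Lambda\mu(u)}$. That determinant always lies in $[\kappa^{2d},1]$, so $\mu(D^c\setminus C)\le\xi$. Consequently $\mathrm{sh}_{V_0}(C^c)\le\beta/4+d\xi\le\beta/2$.

The set $C$ is used only in the analysis. The algorithm keeps a set $S\supseteq C$, initially all points. This invariant gives (a). It also gives
$$\mathbb E g^2\le2\|g\|_S^2\quad\text{and}\quad\mathbb E[g^2;S\setminus C]\le\beta\|g\|_S^2\qquad\text{for all }g\in V_0.\tag{2}$$

#### A.3.2 One step

The algorithm runs in phases. Each phase has a known subspace $W\supseteq V_0$ and an unknown target $g^*$. The algorithm holds an estimate $\hat g$ and a radius $\Delta$ with
$$e:=\hat g-g^*\in W,\qquad\|e\|_S\le\Delta .$$

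To *filter*, it deletes from $S$ all points with $|\hat g(u)|>2\sqrt\Lambda\,\Delta$. It then repeatedly deletes points of leverage above $\Lambda$. This intersects $S$ with one slab and one ellipsoid, the latter given by the final leverages.

Suppose $\|g^*\|_C\le\Delta$. Then $\|\hat g\|_C\le2\Delta$, so filtering deletes no point of $C$. Afterward,
$$|e(u)|\le\sqrt\Lambda\,\Delta\quad\text{and}\quad|g^*(u)|\le3\sqrt\Lambda\,\Delta\qquad\text{for all }u\in S.\tag{3}$$

A *step* begins by filtering. Let $\varphi=(\varphi_1,\varphi_2,\dots)$ be an orthonormal basis of the orthogonal complement of $V_0$ in $W$, both in the sense of $L^2(\nu_S)$. Then $|\varphi(u)|^2\le\Lambda$ on $S$. Define
$$R=\{u\in S\setminus C:\ |g^*(u)|>\sqrt\beta\,\Delta\},\qquad\lambda=\mathbb E[|\varphi|^2;R]\le\ell .$$
Let $n=\mathrm{poly}$ be an upper bound on the number of steps in all phases.

**Lemma A.3.** *If $\|g^*\|_C\le\sqrt\beta\,\Delta$, a step can produce an estimate in $g^*+W$ within distance $\Delta/2$ of $g^*$. Its cost is $O(1/n)+\tilde O(\lambda)$.*

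*Proof.* The algorithm sets $\lambda'=\beta$ with probability $1-1/n$, and otherwise picks $\lambda'$ uniformly from $\{1,\dots,d\}$. The acceptable value is $\beta$ if $\lambda\le\beta$, and $\lceil\lambda\rceil$ otherwise.

All integrals and norms in this proof are with respect to $\nu_S$. Call $\omega:S\to[0,1]$, extended by zero on the auxiliary atoms, *admissible* if
$$\int\omega g^2\le\beta\|g\|^2\ \text{ for all }g\in V_0,\qquad\int\omega|\varphi|^2\le\lambda' .$$
By semidefinite programming, find an admissible $\omega$ minimizing $\int(1-\omega)\hat g^2$. By (2), the function $\mathbf 1_R$ is admissible. Also $\|g^*\mathbf 1_{R^c}\|^2\le2\beta\Delta^2$. Therefore
$$\|(1-\omega)\hat g\|\le\|\hat g\mathbf 1_{R^c}\|\le2\Delta,\qquad\text{and so}\qquad\|(1-\omega)g^*\|\le3\Delta .$$

Put $z=\omega e-(1-\omega)g^*\mathbf 1_R$. Then
$$e-(1-\omega)\hat g=z-(1-\omega)g^*\mathbf 1_{R^c}.\tag{4}$$
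Apply Cauchy–Schwarz to the two terms of $z$, using that $\omega$ and $\mathbf 1_R$ are admissible. This gives
$$\Big|\int zg\Big|\le4\sqrt\beta\,\Delta\|g\|\ \ (g\in V_0),\qquad\int|z||\varphi|\le4\sqrt{\lambda'}\,\Delta.\tag{5}$$

We next find $\hat b$ within $8\sqrt\beta\,\Delta$ of the vector $b=\int z\varphi$. If $\lambda'=\beta$, take $\hat b=0$. Otherwise, consider the random vector that equals
$$4\sqrt{\lambda'}\,\Delta\,\operatorname{sign}(z(u))\frac{\varphi(u)}{|\varphi(u)|}\quad\text{with probability}\quad\frac{\mu(u)\,|z(u)|\,|\varphi(u)|}{4\sqrt{\lambda'}\,\Delta}$$
for each $u\in S$, and equals zero with the remaining probability. By (5) it is well defined, and its mean is $b$. The average of $\lceil\lambda'/\beta\rceil$ independent draws has mean squared error at most $16\beta\Delta^2$. So it is a suitable $\hat b$ with probability at least $3/4$.

By (3), the displayed probability is at most $\Lambda\mu(u)$. The algorithm draws $u\sim\mu$ and a uniform sign in $\{-1,0,1\}$. The sampling rule with $H=3\Lambda$ gives cost $\tilde O(\lambda')$, which is $\tilde O(\lambda)$ because $\lambda>\beta$.

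Let $P$ be the projection onto $W$ in $L^2(\nu_S)$. The new estimate is
$$\hat g-P\big((1-\omega)\hat g\big)-\langle\hat b,\varphi\rangle .$$
By (4), its error has three parts: the $V_0$-component of $z$, the function $\langle b-\hat b,\varphi\rangle$, and $-P((1-\omega)g^*\mathbf 1_{R^c})$. Their norms sum to at most $(4+8+\sqrt2)\sqrt\beta\,\Delta<\Delta/2$. ∎

After each step, the algorithm halves $\Delta$.

#### A.3.3 Amortizing the cost

Let $\Gamma_S$ be the quadratic form $g\mapsto\min_{r\in V_0}\|g+r\|_S^2$ on $W/V_0$. Define
$$\Psi_W(S)=\ln\det\Gamma_S-\ln\det\Gamma_C .$$
This does not depend on the basis, is nonnegative, and can only decrease as $S$ shrinks. Let $L=\lceil\log_2(3\sqrt{\Lambda/\beta})\rceil=\tilde O(1)$.

**Lemma A.4.** *In any phase, the values of $\lambda$ in all but the last $L$ steps sum to at most $L$ times the decrease of $\Psi_W$ during the phase.*

*Proof.* Let $S_t,R_t,\lambda_t$ belong to step $t$. By (3), every point of $S_{t+L}$ has $|g^*|\le3\sqrt\Lambda\,2^{-L}\Delta_t\le\sqrt\beta\,\Delta_t$. So $S_{t+L}\subseteq S_t\setminus R_t$.

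In the basis $\varphi$ of step $t$, we have $\Gamma_{S_t}=I$ and $\Gamma_{S_{t+L}}\preceq I-\mathbb E[\varphi\varphi^\top;R_t]$. Since $\ln\det(I-Q)\le-\operatorname{tr}Q$, it follows that
$$\lambda_t\le\Psi_W(S_t)-\Psi_W(S_{t+L}).$$
Sum over $t$. ∎

#### A.3.4 The phases

Let $b_1,\dots,b_\ell$ be a Euclidean orthonormal basis of $V_0^\perp$, and put $V_i=V_0+\operatorname{span}(b_1,\dots,b_i)$. Let $q=\lceil\log_2(Ld)\rceil+3$. Recall that $\sqrt\beta=1/100$.

**Phase $i$, for $i=1,\dots,\ell$.** Take $W=V_{i-1}$. The target $g^*$ minimizes $\|\cdot\|_C$ over $b_i+W$. Its norm $\sigma_i=\|g^*\|_C$ lies in $[\kappa,1]$, and $|b_i-g^*|\le|g^*|\le1/\kappa$. We may therefore start from $\hat g=b_i$ and $\Delta=100\cdot2^{Lq}/\kappa$.

Beginning at the first step with $\Delta\le100\cdot2^{Lq}\sigma_i$, group the steps into $q$ blocks of $L$ steps each. Lemma A.3 applies throughout these blocks. Let $a_j\le Ld$ be the sum of $\lambda$ over block $j$. By the choice of $q$, some $j\in[2,q]$ has $a_j\le2a_{j-1}+1$. The acceptable time to stop is the end of the first such block.

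The algorithm stops after each step with probability $1/n$, so these decisions cost $\tilde O(1)$ per phase. Lemma A.4 covers every step before block $j$, including block $j-1$. Hence
$$\sum_{\text{phase }i}\lambda\le3L\cdot(\text{decrease of }\Psi_{V_{i-1}})+1.\tag{6}$$

After stopping, filter once more. Then $\|\hat g\|_S^2\le4\Lambda\Delta^2+\|\hat g\|_C^2\le8\Lambda\Delta^2$. Adding $b_i$ multiplies a Gram determinant by the squared distance from $b_i$ to $V_{i-1}$. Therefore
$$\Psi_{V_i}(S)-\Psi_{V_{i-1}}(S)=\ln\frac{\min_{g\in b_i+V_{i-1}}\|g\|_S^2}{\sigma_i^2}\le\ln\frac{8\Lambda\Delta^2}{\sigma_i^2}=O(Lq).$$
The potential starts at $\Psi_{V_0}=0$. So its decreases in all $\ell$ phases, plus its final value $\Psi_{\mathbb R^d}(S)$, total $O(\ell Lq)$. By (6) and Lemma A.3, these phases cost $\tilde O(\ell+1)$.

**The last phase.** Take $W=\mathbb R^d$, $g^*=f$, $\hat g=0$ and $\Delta=100$. We have $\|f\|_C\le\sigma$. Take steps while $\Delta\ge100\sigma$, and then filter. By Lemma A.4, the values of $\lambda$ sum to at most $L\cdot O(\ell Lq)+L\ell=\tilde O(\ell)$. At the end, $\|f-\hat g\|_S\le100\sigma$, and $|\hat g|\le200\sqrt\Lambda\,\sigma$ on $S$.

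With $\varphi$ computed for the final $S$, decompose $f-\hat g=e_0+\langle a,\varphi\rangle$, where $e_0\in V_0$. Then $\|e_0\|_S\le100\sigma$ and $|a|\le100\sigma$. By (2), $|e_0|\le200\sigma\sqrt d$. Guess a grid point $\hat a\in\mathbb R^\ell$ with $|a-\hat a|\le\xi\sigma$, at cost $\tilde O(\ell)$.

Output $S$ and $g=\hat g+\langle\hat a,\varphi\rangle$. Property (b) follows from $|\varphi|\le\sqrt\Lambda$ on $S$, and (c) holds with $e_1=\langle a-\hat a,\varphi\rangle$. Every phase has $O(Lq+\log(1/\kappa))$ steps, which justifies $n=\mathrm{poly}$. ∎

### A.4 Proof of Theorem 3.2

Apply Theorems 4.1 and 4.2, so that $\mu(N)\le2p$ and $\mathrm{sh}_{V_0}(N)\le10^{-6}$. Let $f$ be the unit vector in the direction of $T^{-\top}w$. For a known $J=\mathrm{poly}$, every clean point satisfies $2^{-J-1}<yf(u)\le1$.

**A test function.** Let
$$\psi(t)=\frac{\sin^2t}t=\int_0^1\sin(2st)\,ds .$$
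It satisfies $t\psi(t)\ge0$, $|\psi'|\le1$, and $|\psi^{(k)}|\le2^k$ for all $k\ge0$. Also $|\psi(t)|\ge0.4$ for $\frac12\le|t|\le1$, and $|\psi(t)|\ge0.9|t|$ for $|t|\le\frac12$. Since $|\psi(t)|\le\min(|t|,1/|t|)$, we have $\sum_{j\in\mathbb Z}|\psi(2^jt)|\le4$.

**Choosing the scale.** Let $\gamma=p/(J+1)$, and let $Q_j$ be the set of clean points with $|f|\le2^{-j}$. A *weight* $Z$ is either the constant $1$ or a function $r^2$ with $r\in V_0$ and $\mathbb Er^2=1$. Thus $0\le Z\le d$ and $\mathbb EZ=1$. Call $j\in\{0,\dots,J\}$ *exposed* if some weight satisfies
$$\mathbb E\big[Z|\psi(2^jf)|;Q_j\big]\ge\mathbb E\big[Z|\psi(2^jf)|;N\big]+\gamma.\tag{7}$$

Suppose no index below $j$ is exposed. Summing the reverse of (7) over those indices gives, for every weight,
$$0.4\,\mathbb E[Z;Q_0\setminus Q_j]\le4\,\mathbb E[Z;N]+p.\tag{8}$$
For $j=J+1$ and $Z=1$, this would bound the clean mass by $23p$, which is false. So there is a first exposed index $j$. Fix a weight $Z$ witnessing (7), and put $\tau=2^{-j}$ and $D=Q_j^c$. By (8),
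$$\mathrm{sh}_{V_0}(D)\le11\cdot10^{-6}+3p\le\beta/4 .$$

If $j\ge1$, then $f^2\le2.3\tau^2|\psi(2^{j-1}f)|$ on $Q_j$. Since $j-1$ is not exposed,
$$\mathbb E[f^2;Q_j]\le2.3\tau^2(\mu(N)+\gamma)\le7p\tau^2 .$$
If $j=0$, the same bound holds because $\mathbb Ef^2=1/d\le p$.

**Cleaning.** The algorithm guesses $j$ and applies Theorem 4.3 with
$$\sigma=3\tau\sqrt p,\qquad\kappa=2^{-J}/d,\qquad\xi=\gamma/(4d).$$
This costs $\tilde O(F)$. On clean points $y\psi(f/\tau)\ge0$, so (7) and property (a) give
$$\mathbb E[yZ\psi(f/\tau);S]\ge\gamma-d\xi=3\gamma/4 .$$
Replacing $f$ by $g+e_0$ loses at most $d\xi\sigma/\tau\le\gamma/4$, by (c).

By (b), $\mathrm{poly}$ intervals of length $\gamma/4$ cover the values of $g/\tau$ on $S$. Replacing $g/\tau$ by the center of its interval loses at most another $\gamma/4$. So some interval $I$, with center $c$, satisfies
$$\mathbb E\big[yZ\,\psi(c+e_0/\tau);S_I\big]\ge1/\mathrm{poly},\qquad S_I=S\cap\{g/\tau\in I\}.\tag{9}$$

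**Passing to a monomial.** By (c), $|e_0|/\tau\le R:=600\sqrt{pd}$. All points are unit vectors, so $|e_0(u)|/\tau\le R$ everywhere. Replace $\psi$ in (9) by its Taylor polynomial at $c$ of degree less than $k$. The error is at most $(2R)^k/k!$. Some $k=O(R+\log(dB))$ therefore preserves half of the bound in (9).

The product of $Z$ and this Taylor polynomial is a polynomial in $u$ of degree at most $k+1$. The absolute values of its coefficients sum to at most
$$d^2\sum_{i<k}\frac{(2R\sqrt d)^i}{i!}\le d^{2+k/2}e^{2R}=\exp(\tilde O(\sqrt K)).$$
Hence some signed monomial $\chi$ of degree at most $k+1$ satisfies
$$\mathbb E[y\chi(u);S_I]\ge\exp(-\tilde O(\sqrt K)).$$
Guessing $I$ and $\chi$ costs $\tilde O(\sqrt K)$.

The position is $s$-explicit for some $s=\tilde O(\sqrt K)$. Let $u_i(x)$ be the unit vector of the $i$th copy of $x$, and output
$$h(x)=e^{-s}\sum_{i=1}^d\rho_i(x)\,\chi(u_i(x))\,\mathbf 1[u_i(x)\in S_I].$$
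Membership in $S_I$ is decided by its defining slabs and ellipsoids, so $h$ is defined on every instance. It takes values in $[-1,1]$ and has a description of length $\mathrm{poly}$. Finally,
$$\mathbb E_\pi[yh(x)]=e^{-s}\,\mathbb E[y\chi;S_I]\ge\exp(-\tilde O(\sqrt K)),$$
and the total cost is $\tilde O(F)$. ∎
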